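\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Rw}{\mathcal R}
\newcommand{\Su}{\mathsf S}
\newcommand{\Pd}{\mathsf P}
\newcommand{\EOL}{\textsc{End-of-Line}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=3pt,topsep=3pt}

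\title{\textbf{The Complexity of Stationary Equilibria in Unbounded Stochastic Games with Gaussian Transitions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Model-based equilibrium learning ends with a planning step, in which a stationary approximate equilibrium of the estimated game must be computed. We determine the cost of this step for discounted general-sum games on $\R^d$ with bounded Lipschitz drift and additive Gaussian noise. Write $L=\log(1/\varepsilon)$. For fixed dimension and fixed finite action sets, a stationary $\varepsilon$-Nash equilibrium, valid at every state, can be computed in time $\exp(O(L^{d+1}/\log^dL))$. The algorithm may use any solver for one-shot games and needs no stability of equilibrium selection. Under the Exponential Time Hypothesis for PPAD, the exponent is optimal in every dimension, up to a power of $\log L$. The lower bound holds for two agents with two actions each, every positive discount factor, and one fixed, known, infinitely differentiable drift. Thus a single trajectory of polynomial length suffices to learn an equilibrium, but under the hypothesis polynomial time does not, even on the real line.
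\end{abstract}

\section{Introduction}

A common model in multi-agent reinforcement learning lets the state evolve by $s_{t+1}=f(s_t,a_t)+w_t$, with a nonlinear drift $f$ and Gaussian noise $w_t$. Mavroforas and Roosta~\cite{MR} propose to learn stationary equilibria of such games by estimating $f$ from one trajectory and repeatedly solving a finite approximation of the estimated game. Their convergence theorem assumes that the estimate becomes accurate and that the selected equilibria converge. It leaves open whether an equilibrium can be found efficiently, by their method or any other.

Existing theory does not decide this. A grid approximation has a number of states polynomial in $1/\varepsilon$, and general algorithms for finite stochastic games are exponential in that number. Finite stochastic games are PPAD-hard, but the proofs use transitions that lead precisely to chosen states. Gaussian noise in fixed dimension removes that possibility, since the transition laws of nearby state--action pairs are almost equal. We show that the answer lies strictly between polynomial and exponential time. Under the standard hypothesis on the hardness of PPAD, the optimal running time is
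\[
\exp\!\left(\log^{\,d+1-o(1)}(1/\varepsilon)\right).
\]

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A quasi-polynomial algorithm without stable selection.}
Algorithm~\ref{alg:main} turns an arbitrary solver for one-shot games into a solver for the stochastic game (Theorem~\ref{thm:main}(a)). Its output has a description of polylogarithmic length and is an $\varepsilon$-Nash equilibrium on all of $\R^d$.

\item \textbf{A matching lower bound in every dimension.}
The main result, Theorem~\ref{thm:main}(b), reduces \EOL{} instances of size $N$ to equilibrium computation with $\log(1/\varepsilon)=O(N^{1/(d+1)}\log^4N)$. Only the rewards depend on the instance. The drift is fixed and lies in the reproducing kernel Hilbert space (RKHS) of every Mat\'ern kernel.

\item \textbf{A gap between data and computation.}
Corollary~\ref{cor:learning} gives a learner that uses one trajectory of length polynomial in $1/\varepsilon$ and quasi-polynomial time. Since the lower bound holds for a known drift, more data cannot make the running time polynomial.
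\end{enumerate}

\section{Related Work}

\paragraph{Continuous-State Stochastic Games.}
Stationary $\varepsilon$-equilibria exist under density assumptions~\cite{Nowak} and can be obtained from explicit finite models~\cite{SAY}. These results leave a finite stochastic game to be solved, and we know of no earlier running-time bound for our setting that is better than exponential in a power of $1/\varepsilon$. For one agent, polynomial time suffices in fixed dimension~\cite{CT}. Our algorithm combines three known ideas: Hermite expansion of the Gaussian kernel~\cite{GS}, piecewise linear approximation of a correspondence~\cite{Eaves}, and replacement of public randomization~\cite{NR} by randomness in the state~\cite{Duggan,HS}.

\paragraph{Complexity of Stationary Equilibria.}
With finitely many states, computing approximate stationary equilibria is PPAD-complete~\cite{Deng}. Hardness persists for turn-based games~\cite{DGZ,JMS} and for coarse correlated equilibria with a single controller~\cite{FKPP}. As in the turn-based reductions, our agents compare continuation values and thereby alter each other's rewards. In our games the transitions cannot address individual variables, so the addressing is done by cancellations among rewards.

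\paragraph{Quasi-Polynomial Lower Bounds.}
The Exponential Time Hypothesis (ETH) for PPAD was introduced in~\cite{BPR}. Rubinstein~\cite{Rub} used it to show that the algorithm of~\cite{LMM} for bimatrix games is essentially optimal at constant error, and Golowich~\cite{Gol} treats vanishing error. Reductions from \EOL{} have recently been given for anonymous games~\cite{Liu,Anon}. These papers concern one-shot games. Our reduction uses the idea of embedding paths in a fixed-point problem~\cite{HPV}, the storage of many bits in one real coordinate~\cite{CD}, permutation networks~\cite{Benes,Waksman}, and recursive circuit evaluation in the spirit of~\cite{Pip}.

\section{Problem Formulation}

We define the games, fix the model of computation, and recall the hypothesis used for the lower bound.

\subsection{Stochastic games with Gaussian transitions}

There are $n$ agents, the state space is $S=\R^d$, and agent $i\in[n]$ has a compact metric action set $A_i$. Put $A=\prod_iA_i$. Agents observe the history, receive rewards $\Rw_i(s_t,a_t)$, and discount by $\gamma\in(0,1)$. The state follows
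\[
s_{t+1}=f(s_t,a_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I_d)\ \text{independently},\quad\sigma>0.
\]

\begin{assumption}[Bounded Lipschitz Data]
\label{ass:data}
The functions $\Rw_i$ and $f$ are continuous and are $B$-Lipschitz in $s$. Moreover, $|\Rw_i|\le1$ and $\|f\|_2\le B$.
\end{assumption}

A bounded drift is also implied by the RKHS assumption of~\cite{MR}. Let $\varphi$ be the density of $w_t$, and write
\[
\G V(y)\coloneqq\int_{\R^d}V(s)\varphi(s-y)\,ds .
\]
Thus $\G V(f(s,a))$ is the expectation of $V$ at the next state. A stationary policy $\pi=(\pi_1,\dots,\pi_n)$ assigns to each state, measurably, one mixed action for each agent. Its values are $V_i^\pi(s)=\mathbb E_\pi[\sum_{t\ge0}\gamma^t\Rw_i(s_t,a_t)\mid s_0=s]$.

\begin{definition}[$\varepsilon$-Nash Equilibrium]
A stationary policy $\pi$ is an $\varepsilon$-Nash equilibrium on $\mathcal C\subseteq S$ if
\[
V_i^{(\pi_i',\pi_{-i})}(s)\le V_i^\pi(s)+\varepsilon
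\]
for all $i\in[n]$, all $s\in\mathcal C$, and all history-dependent deviations $\pi_i'$.
\end{definition}

\subsection{Computational model}

The parameters $n,d,B$ and the rationals $\sigma,\gamma$ are fixed, as are the action sets. Implied constants may depend on them. The accuracy $\varepsilon\le1/10$ is an input, and $L\coloneqq\log(1/\varepsilon)$. Rewards and drift are accessed by evaluation at rational states to a requested precision. An algorithm \emph{computes} a policy in time $T$ if within that time it outputs a description from which $\pi(\cdot\mid s)$ can be evaluated at any rational $s$, in time polynomial in $T$ and the length of $s$.

\begin{definition}[Stage Solver]
A stage solver is a deterministic procedure that receives a rational state $s$, rational polynomials $g_1,\dots,g_n$ on $\R^d$, and a tolerance $\eta$. It returns an $\eta$-Nash equilibrium of the one-shot game with payoffs $\Rw_i(s,a)+\gamma g_i(f(s,a))$, together with the expected payoffs of that equilibrium to within $\eta$.
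\end{definition}

No relation is assumed between the equilibria returned for nearby inputs.

\subsection{The hardness hypothesis}

An \EOL{} instance consists of Boolean circuits $\Su,\Pd:\{0,1\}^\nu\to\{0,1\}^\nu$ with $\Pd(0)=0\ne\Su(0)$. A solution is a vertex $u$ such that $\Pd(\Su(u))\ne u$, or such that $\Su(\Pd(u))\ne u$ and $u\neq0$. The size $N$ of the instance is the length of its description. This is the defining complete problem of PPAD.

\begin{assumption}[ETH for PPAD~\cite{BPR,Rub}]
\label{ass:eth}
For some constant $c$, no deterministic algorithm solves \EOL{} in time $2^{O(N/\log^cN)}$.
\end{assumption}

The reduction passes through the following problem.

\begin{definition}[Separable System]
A separable system of size $k$ and precision $K\in\mathbb N$ is a family of $K$-Lipschitz functions $\Phi_{lj}:\R\to\R$, $l,j\in[k]$. Each is constant on $(-\infty,-1]$ and on $[1,\infty)$, and $\sum_j\|\Phi_{lj}\|_\infty\le1$ for every $l$. A solution is a vector $x\in\R^k$ with
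\[
\Bigl|x_l-\sum_{j=1}^k\Phi_{lj}(x_j)\Bigr|\le\frac1K,\qquad l\in[k].
\]
\end{definition}

\section{Algorithm and Theoretical Analysis}

The algorithm searches over continuation values, which Gaussian noise makes almost polynomial. Let $\mathrm{He}_\alpha$, $\alpha\in\mathbb N_0^d$, be the probabilists' Hermite polynomials, and put
\[
\theta_\alpha(V)\coloneqq\frac1{\alpha!}\int V(s)\,\mathrm{He}_\alpha(s/\sigma)\,\varphi(s)\,ds .
\]

\begin{lemma}[Polynomial Continuation Values]
\label{lem:hermite}
If $V$ is measurable and $|V|\le M$, then $|\theta_\alpha(V)|\le M$, and for $\|y\|_2\le B$,
\begin{equation}
\label{eq:tail}
\Bigl|\G V(y)-\sum_{|\alpha|\le m}\theta_\alpha(V)(y/\sigma)^\alpha\Bigr|
\le M\Bigl(\sum_{l>m}\frac{(B/\sigma)^{2l}}{l!}\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The generating function $\varphi(s-y)/\varphi(s)=\sum_\alpha\mathrm{He}_\alpha(s/\sigma)(y/\sigma)^\alpha/\alpha!$ converges in $L^2(\varphi)$, so $\G V(y)=\sum_\alpha\theta_\alpha(V)(y/\sigma)^\alpha$. Bessel's inequality gives $\sum_\alpha\alpha!\,\theta_\alpha(V)^2\le M^2$. Apply Cauchy--Schwarz and the identity $\sum_{|\alpha|=l}x^{2\alpha}/\alpha!=\|x\|_2^{2l}/l!$.
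\end{proof}

Set $M=1/(1-\gamma)$ and $\eta=(1-\gamma)\varepsilon/23$. By Stirling's formula, some $m=O(L/\log L)$ makes the right side of~\eqref{eq:tail} at most $\eta$. Let
\[
D=n\binom{m+d}{d},\qquad\Theta=[-M,M]^D,\qquad
g_i^\theta(y)=\sum_{|\alpha|\le m}\theta_{i,\alpha}(y/\sigma)^\alpha\quad(\theta\in\Theta).
\]
Choose rationals $\kappa,h\ge e^{-O(L)}$ such that $2M/\kappa$ is an integer and
\begin{equation}
\label{eq:mesh}
\kappa\sum_{|\alpha|\le m}(B/\sigma)^{|\alpha|}\le\eta,\qquad
B\sqrt d\,(1+M/\sigma)h\le\eta,\qquad
2Mh/\sigma\le\eta.
\end{equation}
The \emph{cells} are the cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$, and $\bar s$ is the center of the cell containing $s$. For rational $\theta$, let $\pi^\theta(\cdot\mid s)$ be the stage solver's answer on $(\bar s,g^\theta,\eta)$. Let $v_i^\theta(s)$ be the reported payoff of agent $i$, clipped to $[-M,M]$.

\begin{algorithm}[ht]
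\caption{Striped equilibrium search}
\label{alg:main}
\begin{algorithmic}[1]
\Require Accuracy $\varepsilon$ and a stage solver.
\State Divide $\Theta$ into cubes of side $\kappa$, and each cube into the $D!$ simplices of the standard triangulation
\For{each vertex $\theta$}
\State Compute a rational $\Psi(\theta)\in\Theta$ with $|\Psi(\theta)_{i,\alpha}-\theta_\alpha(v_i^\theta)|\le\kappa$ for all $i,\alpha$
\EndFor
\State By linear programming on each simplex, find vertices $\theta^0,\dots,\theta^D$ of one simplex and a probability vector $\lambda$ with $\sum_j\lambda_j\theta^j=\sum_j\lambda_j\Psi(\theta^j)$
\State Cut every cell along the first coordinate into stripes of widths $\lambda_0h,\dots,\lambda_Dh$
\State \Return the policy that equals $\pi^{\theta^j}$ on stripe $j$ of every cell
\end{algorithmic}
\end{algorithm}

The algorithm searches over roughly $L^d$ numbers with $L$ bits each. The next two lemmas show that an equilibrium can be made to encode that much information.

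\begin{lemma}[Packing Circuits into Few Real Variables]
\label{lem:packing}
Given an \EOL{} instance of size $N$ and a power of two $b$ with $4\le b\le N$, one can construct a separable system with
\[
k=O\bigl((N/b)\log^2N\bigr),\qquad\log K=O(b\log N),
\]
every solution of which yields a solution of the instance. Construction, evaluation of the $\Phi_{lj}$ at rational points, and decoding take polynomial time.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:packing}.

\begin{lemma}[Embedding a Separable System in a Gaussian Game]
\label{lem:embedding}
For every $d\ge1$ there is a drift $f^\star:\R^d\times\{0,1\}^2\to\R^d$, infinitely differentiable in $s$ and zero outside $[0,1]^d$, with the following property. Fix $\sigma$, $\gamma$, and an integer $r\ge1$. Let $m$ be sufficiently large. From a separable system of size $m^d-1$ and precision $K$, one can construct rewards with $\|\Rw_i(\cdot,a)\|_{C^r}\le1$ and an accuracy $\varepsilon$ with
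\[
\log(1/\varepsilon)=O(m\log^2m+\log K)
\]
such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the rewards can be evaluated, given access to the $\Phi_{lj}$, in time polynomial in $1/\varepsilon$, the length of the state, and the number of bits requested;
\item a solution of the system can be computed in time $\varepsilon^{-O(1)}$ by evaluating any stationary $\varepsilon$-Nash equilibrium on $[0,1]^d$ at prescribed rational states;
\item for a stationary $\varepsilon$-Nash equilibrium on $\{0\}$ only, evaluation at $\varepsilon^{-O(1)}$ random states yields a solution with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:embedding}.

\medskip
These games satisfy Assumption~\ref{ass:data} with a constant $B$ that depends only on $d$.

\begin{theorem}[Complexity of Stationary Equilibria]
\label{thm:main}
Fix $d\ge1$, $\sigma>0$, and $\gamma\in(0,1)$.
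\begin{enumerate}[label=\textup{(\alph*)}]
\item Under Assumption~\ref{ass:data}, Algorithm~\ref{alg:main} with any stage solver returns a stationary $\varepsilon$-Nash equilibrium on $\R^d$. The number of operations and solver calls is
\begin{equation}
\label{eq:time}
\exp\!\left(O\!\left(\frac{L^{d+1}}{\log^dL}\right)\right).
\end{equation}
The policy is described by $L^{O(1)}$ bits and is evaluated with one solver call. For finite action sets there is a solver with which~\eqref{eq:time} bounds the total time.

\item Fix $r\ge1$. Consider two-agent games with $A_1=A_2=\{0,1\}$, the drift $f^\star$, and rewards of $C^r$ norm at most one. Suppose an algorithm computes a stationary $\varepsilon$-Nash equilibrium on $[0,1]^d$ of every such game in time $\exp(t(L))$, where $t$ is nondecreasing and $t(L)\ge L$. Then, for a constant $C$, \EOL{} can be solved in time
\[
\exp\!\left(O\bigl(t(CN^{1/(d+1)}\log^4N)\bigr)\right).
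\]
Hence, under Assumption~\ref{ass:eth}, there is a constant $c'$ such that no deterministic algorithm for these games runs in time $\exp(O(L^{d+1}/\log^{c'}L))$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\paragraph{Proof structure.}
For (a), the solver's answers may jump as $\theta$ varies, but their piecewise linear interpolation has a fixed point. That point is a lottery over $D+1$ answers to nearly identical stage games. The noise averages over the stripes and so carries out the lottery.

For (b), let $V_i$ be agent $i$'s optimal value. The variables are the differences $\G V_i(y_j)-\G V_i(0)$ at the nodes $y_j$ of a small grid. Agent $i$ reads variable $j$ at states where she can pay a price to move the mean of the next state from $0$ to $y_j$. Her decision switches on a signed reward for the other agent, chosen so that its Gaussian smoothing vanishes at every node but one. These cancellations cost $O(m\log^2m)$ bits of accuracy on a grid of $m^d$ nodes. Each variable can carry about $m$ bits at no further cost, which gives about $m^{d+1}$ bits in total.

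\paragraph{Roles of the assumptions.}
Boundedness of $f$ confines $\G V$ to a ball, where Lemma~\ref{lem:hermite} applies. Lipschitz continuity is used only to replace $s$ by $\bar s$. Assumption~\ref{ass:eth} enters only the last sentence of the theorem; the reduction itself is unconditional.

\begin{corollary}[Single-Trajectory Learning]
\label{cor:learning}
Suppose Assumption~\ref{ass:data} holds, the action sets are finite, and the drift is unknown. Fix a compact $\mathcal C\subset S$ and let $\delta\in(0,1/2)$. From one trajectory of length $\varepsilon^{-O(1)}\log(1/\delta)$, started anywhere, a learner obtains a stationary $\varepsilon$-Nash equilibrium on $\mathcal C$ with probability at least $1-\delta$. Its running time is~\eqref{eq:time} plus a polynomial in the trajectory length.
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:learning}.

\begin{remark}[Scope of the Lower Bound]
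The drift $f^\star$ is linear in $a$, so it extends to a compactly supported smooth function on $\R^{d+2}$. Its coordinates therefore lie in every Sobolev space, and hence in the RKHS of every Mat\'ern kernel. The hard games thus belong to the class studied in~\cite{MR}.

In these games the rewards are additive in the two actions, and at each state at most one agent affects the transition. The values of a stationary correlated policy, and of deviations from it, depend only on its marginals. The lower bound therefore also covers stationary coarse correlated equilibria. If Assumption~\ref{ass:eth} is made for randomized algorithms, the bound covers randomized planners and learners, since trajectories of $f^\star$ can be simulated.
\end{remark}

\section{Discussion}

Gaussian noise makes stationary equilibria much easier to compute than they are in general finite games. By Theorem~\ref{thm:main}(a), the problem with fixed finite action sets and inverse-polynomial accuracy cannot be PPAD-hard unless PPAD has quasi-polynomial algorithms. The remaining difficulty is caused by stationarity: backward induction~\cite{KMS} over $O(L)$ periods on the same cells produces a time-dependent approximate equilibrium in time $\varepsilon^{-O(1)}$.

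Ruling out polynomial time needs much less than Assumption~\ref{ass:eth}. If every fixed dimension admitted an algorithm polynomial in $1/\varepsilon$, then Theorem~\ref{thm:main}(b) would solve every problem in PPAD in time $\exp(O(N^\delta))$ for every $\delta>0$.

\section{Limitations and Future Work}

The lower bound is conditional, and the two exponents differ by a power of $\log L$. The drift $f^\star$ is locally constant on many small cubes, so it is not analytic. Whether hardness persists for drifts in the RKHS of the RBF kernel remains open. The upper bound does not cover unbounded drifts, and its constants grow with $d$ and $B/\sigma$. Algorithm~\ref{alg:main} is an exhaustive search that establishes the worst-case rate, and we make no claim about its practical performance.

\section{Conclusion}

Under ETH for PPAD, stationary $\varepsilon$-Nash equilibria of $d$-dimensional Gaussian stochastic games with bounded Lipschitz data and fixed finite action sets take time $\exp(\log^{d+1-o(1)}(1/\varepsilon))$ to compute. This rate is attained from a single trajectory and without any condition on equilibrium selection. Knowing the dynamics does not improve it.

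\appendix
\section{Proofs}

Symbols introduced in a subsection are local to it. In Appendices~\ref{app:packing} and~\ref{app:embedding}, unlabeled norms and distances of vectors are in the maximum norm.

\subsection{Proof of Lemma~\ref{lem:packing}}
\label{app:packing}

Put $W=2^b$ and call an element of $\{0,\dots,W-1\}$ a \emph{word}. Write each vertex as $q=\lceil\nu/b\rceil$ words. The vertex set becomes a product $\mathcal V\subset\mathbb Z^q$ of integer intervals, with the vertex $0$ at the origin.

\paragraph{Step 1: computing with words.}
A \emph{word gate} maps two words to one word and is computable in polynomial time. We show that $\Su$ and $\Pd$ can be computed with $O((N/b)\log^2N)$ word gates.

Write either circuit as a straight-line program with $t=O(N)$ instructions on $4t$ one-bit registers, where $t\ge b$ is a power of two and each instruction touches at most three registers. Pack the registers into $4t/b$ words. The final instructions copy the output into word-aligned registers.

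Every permutation of $2^e$ items is a product of $2e-1$ layers, computable in polynomial time, in which each layer swaps some pairs of items whose addresses differ only in one binary digit, the same digit throughout the layer~\cite{Benes,Waksman}. A word after such a layer depends on at most two words before it. Any fixed permutation of the registers therefore costs $O((t/b)\log t)$ word gates.

The first $t/2$ instructions touch at most $2t$ registers. Permute these into the first $2t$ positions, execute the instructions recursively on those positions, and undo the permutation. Do the same for the second half. When $4t=b$, one gate suffices. The cost satisfies $C(t)\le2C(t/2)+O((t/b)\log t)$, so $C(t)=O((t/b)\log^2t)$.

\paragraph{Step 2: a fixed-point map.}
Let $\Omega=[-1,W]^{2q}\times[-3,3]^2$. Write its points as $p=(x,y,c,z)$ with $x,y\in\R^q$, and put $w=(x,y)$. Informally, $(c,z)$ is a clock running around the square $\max(|c|,|z|)=2$. On the left side, $w$ moves from $(u,u)$ to $(u,\Su(u))$. On the right side, it moves on to $(\Su(u),\Su(u))$. The start of the line is joined to the face $z=3$.

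Call $u,u^+,v,v^-\in[-1,W]^q$ \emph{admissible} for $p$ if:
\begin{itemize}
\item when $\dist(x,\mathcal V)<1/4$, $u$ is the vertex nearest to $x$ and $u^+=\Su(u)$;
\item when $\dist(y,\mathcal V)<1/4$, $v$ is the vertex nearest to $y$ and $v^-=\Pd(v)$.
\end{itemize}
Otherwise these vectors are arbitrary. With $\langle\cdot\rangle$ denoting clipping to $[0,1]$, define
\begin{gather*}
t=\langle z+1\rangle,\qquad\lambda=\langle(c+1)/2\rangle,\qquad e=2-\max(|c|,|z|),\\
\omega=\max\bigl\{\langle4z-10\rangle,\ \min(\langle z\rangle,\langle2-4\|w\|\rangle)\bigr\}.
\end{gather*}
Define three \emph{charts} $(X_j,\delta_j)$ by
\begin{align*}
X_0&=(-x,\ -y,\ 2-c),&\delta_0&=\min\{\tfrac14,\|X_0\|\},\\
X_1&=(u-x,\ u+t(u^+-u)-y,\ e),&\delta_1&=\min\{\tfrac14,\max(\|X_1\|,\dist(x,\mathcal V))\},\\
X_2&=(v+t(v^--v)-x,\ v-y,\ e),&\delta_2&=\min\{\tfrac14,\max(\|X_2\|,\dist(y,\mathcal V))\}.
\end{align*}
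Let $(X,\delta)$ be their average with respective weights $\omega$, $(1-\omega)(1-\lambda)$, and $(1-\omega)\lambda$. Let $F(p)$ be the coordinatewise projection of $p+(X,\delta-1/8)$ onto $\Omega$.

\begin{lemma}
\label{lem:brouwer}
If $\|F(p)-p\|\le1/32$ for some admissible $u,u^+,v,v^-$, then $x$ or $y$ is at distance less than $1/4$ from a solution of the instance.
\end{lemma}
\begin{proof}
Suppose not. Call a chart \emph{active} if its weight is positive, and \emph{live} if $\delta_j<1/4$. A live chart has $\delta_j=\|X_j\|$. We claim:
\begin{equation}
\label{eq:glue}
\text{if an active chart is live, then all active charts are live and have the same $X_j$.}
\end{equation}
This is trivial when only one chart is active. Three cases remain.

\emph{Case 1: $\omega=0$ and $0<\lambda<1$.} Here $|c|<1$. If chart 1 or 2 is live, then $|e|<1/4$, so $|z|>7/4$ and $t\in\{0,1\}$. If $t=0$, then $x$ and $y$ are within $1/4$ of the same vertex, so $u=v$. If $t=1$ and chart 1 is live, then $v=\Su(u)$, and $v^-=u$ because $u$ is not a solution. If $t=1$ and chart 2 is live, then $u=\Pd(v)$. In this situation $v=0$ would give $\|w\|<1/4$ and $\omega=1$. Hence $v\ne0$, and $u^+=v$ because $v$ is not a solution. Each time, both charts are live and $X_1=X_2$.

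\emph{Case 2: $0<\omega<1$ and $z\ge1$.} Since $\omega<1$, we have $\|w\|>1/4$, so chart 0 is not live. Since $\omega>0$, either $z>5/2$ or $\|w\|<1/2$. In the first event $|e|>1/2$. In the second, $w$ is more than $1/4$ from every integer point, while $t=1$. So no chart is live.

\emph{Case 3: $0<\omega<1$ and $z<1$.} Here $z>0$, $\|w\|<1/2$, and $t=1$. The only integer point that can be within $1/4$ of $w$ is $0$. Since $\Su(0)\ne0$, chart 1 is not live. If chart 0 is live, then $\|w\|<1/4$ and $|c-2|<1/4$. The same two inequalities hold if chart 2 is active and live, because then $c>-1$ and $|e|<1/4$. They imply $\lambda=1$, $e=2-c$, and $v=v^-=0$. Thus chart 1 is inactive, and charts 0 and 2 are live with $X_0=X_2$. This proves~\eqref{eq:glue}.

Suppose now that $\delta<1/4$. By~\eqref{eq:glue}, $X=X_j$ for an active live chart, and $\delta=\|X\|$. The first $2q$ coordinates of $(x,y,c)+X$ lie in $[0,W-1]$, and the last has absolute value below $5/2$. The projection does not alter them, so $\delta\le1/32$. Also $z>-9/4$, since $z>0$ if $j=0$ and $|e|<1/4$ otherwise. Hence $F$ lowers $z$ by $1/8-\delta\ge3/32$, a contradiction.

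Suppose instead that $\delta=1/4$. Then $F$ replaces $z$ by $\min(z+1/8,3)$, so $z\ge3-1/32$ and $\omega=1$. Thus $F$ sends $(x,y,c)$ to $(0,0,2)$, and $\delta\le\|X_0\|\le1/32$. This is again a contradiction.
\end{proof}

\paragraph{Step 3: the system.}
We build a circuit for $F$ from real gates of the form $x_l=\phi(x_j)+\phi'(x_{j'})$, and allow each gate an additive error $\zeta\le1/12$. It has $2q+2$ inputs, with values $p'$. The first layer projects them onto $\Omega$. Let $p$ be the exact projection.

For a function $T$ on an integer interval, let $\widetilde T$ be the piecewise linear function that equals $T(a)$ on $[a-1/3,a+1/3]$, is affine between these intervals, and is constant beyond them. Let $I$ be the identity on words. Write a word gate as $(a,a')\mapsto T(Wa+a')$ and replace it by two real gates,
\[
x'=W\widetilde I(x_j)+\widetilde I(x_{j'}),\qquad x''=\widetilde T(x').
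\]
If $x_j$ and $x_{j'}$ are within $1/3$ of words, then $x''$ is within $\zeta$ of the correct word, so errors do not accumulate. For arbitrary inputs, $x''\in[-1,W]$. By Step 1, $O((N/b)\log^2N)$ real gates therefore produce four vectors within $\zeta$ of a tuple that is admissible for $p$.

The formulas of Step 2 use linear combinations, products, maxima, minima, and piecewise linear functions of one variable. We have $aa'=((a+a')^2-(a-a')^2)/4$ and $\max(a,a')=(a+a'+|a-a'|)/2$. Thus the formulas take $O(q)$ further gates, of depth $O(\log N)$. On admissible tuples all exact values are at most $W^{O(1)}$ in absolute value. We may therefore clip the argument of every $\phi$ to an interval $[-R,R]$ with $R=W^{O(1)}$, without affecting the computations above. All the functions are then bounded and Lipschitz with constant $W^{O(1)}$, and the output is within $\zeta W^{O(\log N)}$ of $F(p)$.

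Add equations setting each input equal to the corresponding output. For a suitable $\zeta=W^{-O(\log N)}$, any assignment satisfying all equations to within $\zeta$ has $\|p'-F(p)\|\le1/32$. Since $F(p)\in\Omega$, also $\|p-F(p)\|\le1/32$. By Lemma~\ref{lem:brouwer}, rounding $x$ or $y$ solves the instance.

Finally, divide all variables by a number $R'=W^{O(1)}$ exceeding $R$ and twice the largest $\|\phi\|_\infty$. This preserves Lipschitz constants and gives a separable system of precision $K=W^{O(\log N)}$, chosen with $K\ge R'/\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:embedding}}
\label{app:embedding}

All cutoffs and bump densities below are translates and rescalings of fixed, polynomial-time computable, smooth functions. Cutoffs take values in $[0,1]$, and all cubes have rational corners.

\paragraph{Step 1: the drift.}
For each $m\ge2$, put
\[
k=m^d-1,\qquad\ell_m=\frac1{8m^{d+1}(m+1)},\qquad\rho_m=2^{-\lceil\log_2m\rceil^2}.
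\]
Enumerate the grid $\rho_m\{0,\dots,m-1\}^d\subset[0,1]^d$ as $y_0^m=0,y_1^m,\dots,y_k^m$. In the slab $(\frac1{m+1},\frac1m)\times(0,1)^{d-1}$, place $2k$ disjoint closed cubes of side $3\ell_m$ along the first axis, indexed by $i\in\{1,2\}$ and $j\in[k]$. Let $U_{ij}^m$ be the concentric cube of side $\ell_m$. Let $\beta_{ij}^m$ be a cutoff equal to one on $U_{ij}^m$ and supported in the larger cube. Define
\[
f^\star(s,a)=\sum_{m\ge2}\sum_{i,j}a_i\,\beta_{ij}^m(s)\,y_j^m .
\]
For every $r$, the $m$th term has $C^r$ norm $\rho_mm^{O(1)}$, which is summable. Hence $f^\star$ is smooth. It vanishes outside $[0,1]^d$, at $s=0$, and when $a=(0,0)$.

Fix $m$ with $m^2\ge4\|\varphi\|_\infty$ and drop the superscripts. On $U_{ij}$ we have $f^\star(s,a)=a_iy_j$. The cubes $U_{ij}$ have total volume at most $m^{-2}$.

\paragraph{Step 2: writing to one node.}
Let $h=\ell_m/m$ and $\mathcal I=\{0,\dots,m-1\}^d$. The \emph{corner cell} of $U_{ij}$ is the open cube of side $h$ at its lowest corner. For a cube $Q$ in the corner cell, its \emph{comb} is $Q+h\mathcal I\subset U_{ij}$.

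\begin{lemma}
\label{lem:write}
There is an integer $H=\exp(O(m\log^2m))$ with the following property. For every such $Q$, of side $\tau$, and every $l\in[k]$, there is a smooth $\psi_{Q,l}$ supported in the comb of $Q$ such that
\[
\G\psi_{Q,l}(y_j)=\mathbf 1[j=l]\qquad(0\le j\le k),
\]
and $\|\psi_{Q,l}\|_{L^1}\le H$, $\|\psi_{Q,l}\|_\infty\le H\tau^{-d}$, $\|\psi_{Q,l}\|_{C^r}\le H\tau^{-d-r}$.
\end{lemma}
\begin{proof}
Let $z(y)=\exp(hy/\sigma^2)$, taken coordinatewise. Expanding the squares gives
\begin{equation}
\label{eq:factor}
\varphi(u+h\alpha-y)=\varphi(u-y)\,\frac{\varphi(u+h\alpha)}{\varphi(u)}\,z(y)^\alpha .
\end{equation}
The points $z(y_j)$ form a product grid in $[1,e^{1/\sigma^2}]^d$ with $m$ values per coordinate, spaced at least $h\rho_m/\sigma^2$ apart. Let $P_l(z)=\sum_{\alpha\in\mathcal I}c_\alpha z^\alpha$ be the tensor-product Lagrange polynomial with $P_l(z(y_j))=\mathbf 1[j=l]$. Its product formula gives
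\[
\sum_\alpha|c_\alpha|\le\left(\frac{(1+e^{1/\sigma^2})\sigma^2}{h\rho_m}\right)^{d(m-1)}=\exp(O(m\log^2m)).
\]
Let $\beta_Q$ be a bump probability density supported in the interior of $Q$. Set
\[
\psi_{Q,l}(u+h\alpha)=c_\alpha\,\beta_Q(u)\,\frac{\varphi(u)}{\varphi(u+h\alpha)\varphi(u-y_l)}\qquad(u\in Q,\ \alpha\in\mathcal I),
\]
and let $\psi_{Q,l}$ vanish elsewhere. By~\eqref{eq:factor},
\[
\G\psi_{Q,l}(y)=P_l(z(y))\int\beta_Q(u)\frac{\varphi(u-y)}{\varphi(u-y_l)}\,du,
\]
which has the required values at the nodes. In the definition of $\psi_{Q,l}$, all arguments of $\varphi$ lie in $[-1,1]^d$. The quotient and its derivatives up to order $r$ are thus bounded by a constant, and the norm bounds follow.
\end{proof}

\paragraph{Step 3: a feedback loop that tolerates large errors.}
Continuation payoffs will perturb the variables by much more than $1/K$. We absorb this by amplifying the residual of the system. Let $\clip$ denote clipping to $[-2,2]$, and define maps on $\R^k$ by
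\[
E_l(x)=\sum_j\Phi_{lj}(x_j)-\clip(x_l),\qquad
G^1(x)=8K\,E(x),\qquad G^2_l(x)=4\clip(x_l).
\]
Write $i'=3-i$ for the other agent.

\begin{lemma}
\label{lem:loop}
Suppose $\xi^1,\xi^2\in\R^k$ satisfy
\begin{equation}
\label{eq:loop}
\|\xi^i-G^{i'}(\xi^{i'})\|\le\tfrac14\|\xi^i\|+1,\qquad i=1,2.
\end{equation}
Then $\|\xi^1\|<2$ and $|\xi^1_l-\sum_j\Phi_{lj}(\xi^1_j)|\le1/(2K)$ for all $l$.
\end{lemma}
\begin{proof}
Since $\|G^2\|\le8$, the case $i=1$ gives $\|\xi^1\|\le12$, and hence $\|\xi^1-G^2(\xi^2)\|\le4$. Suppose $\|\xi^2\|=\xi^2_l\ge2$ for some $l$. Then $\xi^1_l\ge4$, so $E_l(\xi^1)\le-1$. The case $i=2$ gives $\frac34\xi^2_l\le1-8K$, a contradiction. A maximal coordinate $\xi_l^2\le-2$ is excluded in the same way. Thus $\|\xi^2\|<2$, and $8K\|E(\xi^1)\|\le4$. It follows that $|\clip(\xi^1_l)|\le3/2$ for all $l$, so the clipping is inactive.
\end{proof}

\paragraph{Step 4: the rewards.}
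Write $G^i_l(x)=\sum_jG^i_{lj}(x_j)$. Each $G^i_{lj}$ is constant on both sides of $[-2,2]$, and its supremum norm and Lipschitz constant are at most $J=24K^2$. Put
\[
T=100\lceil1+\|\varphi\|_\infty\rceil k^2JH,\qquad\vartheta_t=-2+4t/T\quad(0\le t\le T).
\]
Define $\mu^i_{lj0}=G^i_{lj}(-2)$ and $\mu^i_{ljt}=G^i_{lj}(\vartheta_t)-G^i_{lj}(\vartheta_{t-1})$ for $t\ge1$. Then $|\mu^i_{ljt}|\le4J/T$ for $t\ge1$, and for all real $x$,
\begin{equation}
\label{eq:stair}
\Bigl|G^i_{lj}(x)-\mu^i_{lj0}-\sum_{t=1}^T\mu^i_{ljt}\mathbf 1[x\ge\vartheta_t]\Bigr|\le\frac{4J}T .
\end{equation}

In the corner cell of $U_{ij}$, choose cubes $Q_{ij0},\dots,Q_{ijT}$ of side $\tau=h/(4(T+1))$ whose concentric triples are disjoint and lie in that cell. Let $C_{ijt}$ be the comb of $Q_{ijt}$. Let $\chi_{ijt}$ be a sum of cutoffs that equals one on $C_{ijt}$ and is supported in the comb of the tripled cube. Put
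\[
\Psi_{ijt}=\sum_{l=1}^k\mu^i_{ljt}\,\psi_{Q_{ijt},l}.
\]
These functions have disjoint supports and are bounded by $R=kJH\tau^{-d}$. For $t\ge1$ we have $\|\Psi_{ijt}\|_{L^1}\le4kJH/T$. With $M=(R+2)/(1-\gamma)$, define the price of action $1$ by
\[
c_i(s)=2M+1+\sum_{j}\sum_{t\ge1}(\vartheta_t-2M-1)\chi_{ijt}(s).
\]
Thus $c_i\ge-2$ everywhere, $c_i=\vartheta_t$ on $C_{ijt}$ for $t\ge1$, and $c_i=2M+1$ outside $U_i\coloneqq\bigcup_jU_{ij}$. The rewards, before normalization, are
\[
\Rw_i(s,a)=-\gamma a_ic_i(s)+\sum_j\Bigl(\Psi_{i'j0}(s)+a_{i'}\sum_{t\ge1}\Psi_{i'jt}(s)\Bigr).
\]
Let $C_0=\max\{1,(\gamma\min_{[0,1]^d}\varphi)^{-1}\}$. Choose a rational $\eta>0$, with $\log(1/\eta)=O(m\log^2m+\log K)$, such that
\begin{equation}
\label{eq:eta}
C_0\,\eta\,(1+\|\varphi\|_\infty)(2M+RT/\gamma)\le1/8 .
\end{equation}

\paragraph{Step 5: every equilibrium closes the loop.}
Let $\pi$ be a stationary $\eta$-Nash equilibrium on $\{0\}$, and put $p_i(s)=\pi_i(1\mid s)$. Let $V_i$ be agent $i$'s optimal value against $\pi_{i'}$. Every reward is at most $R+2$, and action $0$ yields at least $-R$. Hence $|V_i|\le M$. Define
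\begin{gather*}
q_i(s,a_i)=\mathbb E_{a_{i'}\sim\pi_{i'}(\cdot\mid s)}\bigl[\Rw_i(s,a)+\gamma\G V_i(f^\star(s,a))\bigr],\\
\xi^i_j=\G V_i(y_j)-\G V_i(0),\qquad
\varrho_i(s)=V_i(s)-\mathbb E_{a_i\sim\pi_i(\cdot\mid s)}\,q_i(s,a_i).
\end{gather*}
The Bellman equation says that $V_i(s)=\max_{a_i}q_i(s,a_i)$, so the regret $\varrho_i$ is nonnegative. The gap $\Delta_i=V_i-V_i^\pi\ge0$ satisfies
\[
\Delta_i(s)=\varrho_i(s)+\gamma\,\mathbb E_{a\sim\pi(\cdot\mid s)}\,\G\Delta_i(f^\star(s,a)).
\]
Therefore $\varrho_i\le\Delta_i$, and $\eta\ge\Delta_i(0)\ge\gamma\int\varrho_i\varphi$. This gives
\begin{equation}
\label{eq:regret}
\int_{[0,1]^d}\varrho_i\le C_0\eta .
\end{equation}

The advantage $q_i(s,1)-q_i(s,0)$ equals $\gamma(\xi^i_j-c_i(s))$ on $U_{ij}$. Outside $U_i$ it is at most $-\gamma$, so there action $0$ is optimal and $\gamma p_i\le\varrho_i$. For $t\ge1$, call $(i,j,t)$ \emph{clear} if $|\xi^i_j-\vartheta_t|\ge2/T$. For each $(i,j)$, at most one $t$ is not clear. For clear triples,
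\begin{equation}
\label{eq:clear}
\bigl|p_i(s)-\mathbf 1[\xi^i_j\ge\vartheta_t]\bigr|\le T\varrho_i(s)/\gamma,\qquad s\in C_{ijt}.
\end{equation}

Define $e_i$ by the decomposition
\[
V_i=\gamma\G V_i(0)+u_i+e_i,\qquad
u_i=\sum_j\Bigl(\Psi_{i'j0}+p_{i'}\sum_{t\ge1}\Psi_{i'jt}\Bigr).
\]
The Bellman equation determines $e_i$ in each region:
\begin{itemize}
\item on $U_{ij}$, $e_i=\gamma\max(0,\xi^i_j-c_i)$, so $|e_i|\le\|\xi^i\|+2$;
\item on $U_{i'j}$, $e_i=\gamma p_{i'}\xi^i_j$, so $|e_i|\le\|\xi^i\|$;
\item elsewhere in $[0,1]^d$, $|e_i|\le2M\gamma p_{i'}\le2M\varrho_{i'}$;
\item outside $[0,1]^d$, $e_i=0$.
\end{itemize}
By~\eqref{eq:regret},
\[
\|e_i\|_{L^1}\le m^{-2}(\|\xi^i\|+2)+2MC_0\eta .
\]

Let $u_i^\circ$ be obtained from $u_i$ by replacing $p_{i'}$ in the $(j,t)$ term with $\mathbf 1[\xi^{i'}_j\ge\vartheta_t]$. Lemma~\ref{lem:write} and~\eqref{eq:stair} give
\[
\G u_i^\circ(0)=0,\qquad|\G u_i^\circ(y_l)-G^{i'}_l(\xi^{i'})|\le4kJ/T .
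\]
Bound the at most $k$ terms that are not clear by their $L^1$ norms, and the remaining terms by~\eqref{eq:regret} and~\eqref{eq:clear}. This yields
\[
\|u_i-u_i^\circ\|_{L^1}\le4k^2JH/T+RTC_0\eta/\gamma .
\]
Every integrable $g$ satisfies $|\G g(y)-\G g(0)|\le\|\varphi\|_\infty\|g\|_{L^1}$, and the constant term of $V_i$ cancels in $\xi^i_l$. By the choice of $m$ and $T$ and by~\eqref{eq:eta},
\[
|\xi^i_l-G^{i'}_l(\xi^{i'})|
\le\frac4{100}+\frac4{100}+\frac14(\|\xi^i\|+2)+\frac18
\le\frac14\|\xi^i\|+1 .
\]
This is~\eqref{eq:loop}. By Lemma~\ref{lem:loop}, $\xi^1\in(-2,2)^k$ solves the system with error at most $1/(2K)$.

\paragraph{Step 6: decoding and normalization.}
We choose points $s_{jt}\in Q_{1jt}$, for $j\in[k]$ and $t\in[T]$, such that
\begin{equation}
\label{eq:read}
|p_1(s_{jt})-\mathbf 1[\xi^1_j\ge\vartheta_t]|\le1/4\quad\text{whenever $(1,j,t)$ is clear.}
\end{equation}
If $\pi$ is an $\eta$-Nash equilibrium on $[0,1]^d$, then $\varrho_1\le\Delta_1\le\eta$ there, and the centers of the cubes satisfy~\eqref{eq:read} by~\eqref{eq:eta} and~\eqref{eq:clear}. Otherwise draw each point uniformly from its cube. The expected sum of the left sides of~\eqref{eq:read} is at most $\tau^{-d}TC_0\eta/\gamma\le1/8$. By Markov's inequality,~\eqref{eq:read} holds with probability at least $1/2$.

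Evaluate each $p_1(s_{jt})$ to within $1/8$. Let $t_j$ count the indices $t$ whose evaluation exceeds $1/2$, and put $x_j=\vartheta_{t_j}$. This count differs by at most one from $\#\{t\in[T]:\vartheta_t\le\xi^1_j\}$, so $\|x-\xi^1\|\le8/T$. The error of $x$ in the system is at most $1/(2K)+8(kK+1)/T\le1/K$.

The $C^r$ norms of the rewards are bounded by an integer $Z=\exp(O(m\log^2m+\log K))$. Divide the rewards by $Z$ and set $\varepsilon=\eta/Z$. The $\varepsilon$-Nash equilibria of the new game are the $\eta$-Nash equilibria of the old one. This proves (ii) and (iii). The rewards are sums of $\varepsilon^{-O(1)}$ explicit terms, which proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Part (a): correctness.}
Extend $\Psi$ affinely over each simplex. The extension maps $\Theta$ continuously into itself, so by Brouwer's theorem the search succeeds. Let $\pi$ be the returned policy. Let $v_i$ equal $v_i^{\theta^j}$ on stripe $j$ of each cell, and put $\bar v_i=\sum_j\lambda_jv_i^{\theta^j}$.

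On every line parallel to the first axis, $v_i-\bar v_i$ is bounded by $2M$ and integrates to zero across each cell. It therefore has a primitive bounded by $2Mh$. Every unit directional derivative of $\varphi$ has $L^1$ norm at most $1/\sigma$. Integration by parts gives
\[
\|\G v_i-\G\bar v_i\|_\infty\le2Mh/\sigma\le\eta .
\]
The vector $(\theta_\alpha(\bar v_i))_{i,\alpha}$ is coordinatewise within $\kappa$ of $\sum_j\lambda_j\Psi(\theta^j)=\sum_j\lambda_j\theta^j$, and hence within $2\kappa$ of each $\theta^j$. Lemma~\ref{lem:hermite} and~\eqref{eq:mesh} now give
\[
|\G v_i(y)-g_i^{\theta^j}(y)|\le4\eta\qquad(\|y\|_2\le B,\ 0\le j\le D).
\]

Put $Q_i(s,a)=\Rw_i(s,a)+\gamma\G v_i(f(s,a))$, so that $|Q_i|\le M$. Since $\G v_i$ is $(M/\sigma)$-Lipschitz, $|Q_i(s,a)-Q_i(\bar s,a)|\le\eta$. Thus, at every $s\in\R^d$, the payoffs $Q_i(s,\cdot)$ are within $5\eta$ of those of the game solved to obtain $\pi(\cdot\mid s)$. It follows that $\pi(\cdot\mid s)$ is an $11\eta$-Nash equilibrium for $Q(s,\cdot)$. Clipping the reported payoff to $[-M,M]$ cannot move it away from $\mathbb E_\pi Q_i$, so
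\[
|\mathbb E_{a\sim\pi(\cdot\mid s)}Q_i(s,a)-v_i(s)|\le6\eta,\qquad
\sup_{a_i}\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot\mid s)}Q_i(s,a)\le v_i(s)+17\eta .
\]
Apply these inequalities at each time $t$, multiply by $\gamma^t$, take expectations, and sum. For every deviation $\pi_i'$ we obtain
\[
V_i^\pi\ge v_i-\frac{6\eta}{1-\gamma},\qquad V_i^{(\pi_i',\pi_{-i})}\le v_i+\frac{17\eta}{1-\gamma}.
\]
The gain from deviating is at most $23\eta/(1-\gamma)=\varepsilon$.

\paragraph{Part (a): running time.}
By Cauchy--Schwarz, the states outside $[-R,R]^d$ contribute at most $M\,\mathbb P(\|w_0\|_\infty>R)^{1/2}$ to $\theta_\alpha(v_i^\theta)$. This is below $\kappa/2$ for some $R=O(\sqrt L)$. The box meets $e^{O(L)}$ cells, and $v_i^\theta$ is constant on each. Hence $\Psi(\theta)$, with $O(L)$-bit entries, costs $e^{O(L)}$ operations and solver calls. There are $D!\,(2M/\kappa)^D=\exp(O(DL))$ simplices, and $D=O((L/\log L)^d)$. Each linear program has size $L^{O(1)}$, and so does a basic feasible solution. This proves~\eqref{eq:time} and the bound on the description length.

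The stage games have payoffs of magnitude $e^{O(L)}$. For fixed finite action sets, rounding an exact Nash equilibrium shows that an $\eta/2$-Nash equilibrium lies on a grid of mesh $e^{-O(L)}$. Searching that grid with payoffs evaluated to sufficient precision is a stage solver running in time $e^{O(L)}$.

\paragraph{Part (b).}
Given a large instance, let $b$ be a power of two with $N^{1/(d+1)}\le b<2N^{1/(d+1)}$. Lemma~\ref{lem:packing} gives a system of size $O(N^{d/(d+1)}\log^2N)$ with $\log K=O(N^{1/(d+1)}\log N)$. Pad it with equations $x_l=0$ to size $m^d-1$, where $m=O(N^{1/(d+1)}\log^2N)$. Lemma~\ref{lem:embedding} gives a game and an accuracy with
\[
L\le CN^{1/(d+1)}\log^4N .
\]
Run the assumed algorithm, answering its evaluation requests, and decode the result. The total time is polynomial in $N$, $e^L$, and $e^{t(L)}$, which gives the stated bound.

Finally, let $c$ be as in Assumption~\ref{ass:eth} and put $c'=c+4(d+1)$. The function $L^{d+1}/\log^{c'}L$ is eventually increasing and larger than $L$. An algorithm with $t(L)=O(L^{d+1}/\log^{c'}L)$ would therefore solve \EOL{} in time $2^{O(N/\log^cN)}$. \qed

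\subsection{Proof of Corollary~\ref{cor:learning}}
\label{app:learning}

Let $\varepsilon'$ be a small constant multiple of $\varepsilon$, and use the cells of Algorithm~\ref{alg:main} for accuracy $\varepsilon'$. Choose a box $E\supset\mathcal C$ of side $O(\sqrt L)$, made of cells, such that from any state and action the next state lies outside $E$ with probability at most $\varepsilon'$.

Play uniformly random actions. Since $f$ is bounded, the transition density on $E$ is at least $e^{-O(L)}$. There are $e^{O(L)}$ pairs consisting of a cell in $E$ and a joint action. At each time $t\ge1$, each pair occurs with probability at least $e^{-O(L)}$, conditionally on the past. Let $J$ be a sufficiently large multiple of $(L+\log(1/\delta))/\varepsilon'^2$. By comparison with a binomial variable, a trajectory of the stated length visits every pair $J$ times with probability at least $1-\delta/2$.

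For each pair, average the states that follow its first $J$ visits and project the average onto the ball of radius $B$. This defines $\hat f$ on $E\times A$; set $\hat f=0$ elsewhere. The visits are stopping times, so the corresponding noise vectors are independent Gaussians. A union bound and Lipschitz continuity give $\|\hat f-f\|_2=O(\varepsilon')$ on $E\times A$, with total failure probability at most $\delta$.

Run Algorithm~\ref{alg:main} with $\hat f$. The proof of Theorem~\ref{thm:main}(a) applies because $\hat f(s,a)=\hat f(\bar s,a)$. For any policy profile and any initial state in $\mathcal C$, couple the true and estimated games maximally at each step. While they agree and lie in $E$, they separate or leave $E$ with probability $O(\varepsilon')$ per step. Their values thus differ by at most $\sum_t2\gamma^tt\cdot O(\varepsilon')=O(\varepsilon')$. Applying this to the returned policy and to each deviation proves the claim. \qed

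\end{document}
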